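# Approximation Algorithms and Hardness Results for Bivariate Data Grid Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data grid model explains a class variable by partitioning two input variables, and is selected by minimizing the MODL criterion. Boullé's heuristics for this problem take $O(N\log N)$ time on $N$ instances with numerical inputs and $O(N\sqrt N\log N)$ time with categorical inputs, with no bound on the distance to the optimum. We give algorithms that have such bounds.

For two numerical variables, one minimum cut yields a grid whose cost is within a factor $O(\log^2N)$ of the optimum, in deterministic time $N^{1+o(1)}$. For a fixed number of classes, a randomized variant reaches a factor $N^{o(1)}$ in $O(N\log N)$ time and $O(N)$ memory. The greedy merge heuristic, started from the finest grid, can lose a factor $\Omega(N/\log N)$. Under the Unique Games Conjecture, reaching any constant factor is NP-hard.

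When at least one variable is categorical and the number of classes is fixed, we reach a factor $O(\sqrt N)$ in $O(N\log N)$ time. The exponent $1/2$ is optimal for polynomial-time algorithms unless P = NP, already with two classes.

## 1 Introduction

Data grid models [Bou08, Bou09] measure the information that a pair of input variables carries about a class variable. Numerical inputs are divided into intervals, categorical inputs into groups of values, and a class distribution is attached to each cell of the product partition. The MODL criterion is the negative logarithm of the posterior probability of a grid, up to a constant. Selecting a model therefore means minimizing a cost over exponentially many grids.

### 1.1 Heuristic optimization of data grids

The main algorithmic result of [Bou08, Chapter 2] concerns a greedy bottom-up merge heuristic (GBUM). It is stated to run in $O(N\log N)$ time for two numerical variables. With categorical variables, each limited to $\sqrt N$ groups, the bound is $O(N\sqrt N\log N)$. Memory is $O(N)$ in both cases. Local post-optimization and a randomized meta-heuristic complete the method.

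These results bound the cost of the search, but not the cost of the grid that it returns. Later work on data grids and coclustering keeps the same scheme [Bou15, GBR16]. We know of no approximation guarantee or hardness result for the bivariate criterion.

### 1.2 Our contribution

An algorithm has *ratio* $\rho$ if its output costs at most $\rho$ times the minimum over all grids. The table lists our results, where $J$ is the number of classes. The hardness results hold for $J=2$.

| Input variables | Time | Ratio | NP-hard ratio |
|---|---|---|---|
| Both numerical | $N^{1+o(1)}$ | $O(\log^2N)$ (Theorem 1) | $1.36$; any constant under the Unique Games Conjecture (Theorem 3) |
| Both numerical, $J$ fixed | $O(N\log N)$, randomized | $N^{o(1)}$ with high probability (Theorem 2) | as above |
| At least one categorical | $O(N\log N)$ | $O(\sqrt{JN})$ (Theorem 4) | $N^{1/2-\varepsilon}$ (Theorem 5) |

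Theorem 2 stays within the time and memory bounds of [Bou08]. Theorem 4 lowers the time bound by a factor $\sqrt N$ and needs no limit on the number of groups.

Our algorithms do not compute the same grid as GBUM. Keeping the better of the two outputs preserves both our guarantee and the practical quality of the heuristic. All guarantees are worst-case bounds on the cost, not on the normalized compression gain of [Bou08].

Section 2 recalls the criterion, and Section 3 exhibits a bad case for the greedy heuristic. Section 4 gives the algorithms for numerical variables and Section 5 the corresponding lower bound. Section 6 treats categorical variables, and Section 7 concludes.

### 1.3 Related work

The closest geometric problem is to separate two classes with the fewest axis-parallel lines. It is APX-hard and has a 2-approximation [CDKW05]. Exact algorithms for it are given in [KMM+21, KT26]. Muthukrishnan and Suel [MS05] approximate grid partitions of arrays under superadditive measures, with the complexity of a grid measured by its number of rows and columns. The MODL criterion charges only the *non-empty* cells, so two grids with equally many lines can have very different costs.

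We borrow several standard tools:

- dyadic partitions and tree pruning [BFOS84, Don97];
- the encoding of quadratic Boolean functions and precedence constraints by cuts [PR75, Pic76];
- the Occam argument of [BEHW87];
- the Hammersley point set [Ham60] and graph products, in the reductions.

The main new step is a surrogate of the criterion that stays within $O(\log^2N)$ of the optimum and can be minimized exactly over both variables at once.

## 2 Data grid models and their evaluation criterion

This section fixes the definitions and collects the inequalities used later.

**Notations.**

- $N\ge2$: number of instances,
- $J$: number of possible classes, with $2\le J\le N$,
- $X_1,X_2$: input variables, with $V_1,V_2$ distinct observed values,
- $I_1,I_2$: numbers of parts of the two variables,
- $A\times B$: set of the instances with $X_1\in A$ and $X_2\in B$,
- $h=\lceil\log_2N\rceil+1$.

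Other logarithms are natural. We work on a word RAM, and a logarithm is evaluated to $O(\log N)$ bits in unit time.

**Definition 1** ([Bou08])**.** *A data grid $M$ partitions the observed values of each variable, into intervals if it is numerical and into arbitrary groups if it is categorical. Its cells are the products of two parts. For a set $C$ of $n$ instances with class counts $n_1,\dots,n_J$, let*

$$\psi(C)=\log\binom{n+J-1}{J-1},\qquad \ell(C)=\log\frac{n!}{n_1!\cdots n_J!}.$$

*The cost of $M$ is*

$$c(M)=\Pi(M)+\Psi(M)+L(M),$$

*where $\Psi$ and $L$ are the sums of $\psi$ and $\ell$ over the cells. The term $\Pi$ is a sum over the two variables. A variable with $V$ values and $I$ parts contributes*

$$\log N+\log\binom{N+I-1}{I-1}\ \text{ if numerical},\qquad \log V+\log B(V,I)\ \text{ if categorical},$$

*where $B(V,I)$ counts the partitions of $V$ values into at most $I$ groups.*

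We write $c^*$ for the minimum cost and $M_\emptyset$ for the grid with one cell. Given a majority class of a set $C$, its *minority instances* are those of the other classes, and $e(C)$ is their number.

**Property 1.** *The function $\psi$ is nondecreasing for inclusion and subadditive on disjoint unions. If $|C|=n$, then*

$$\log(n+1)\le\psi(C)\le\min\{(J-1)\log(n+1),\ 2\sqrt{Jn}\}.$$

*Proof.* The binomial coefficient counts the vectors of $J$ class counts with total $n$. A vector with total $a+b$ is the sum of two vectors with totals $a$ and $b$, which gives subadditivity. The number of vectors increases with $n$ and lies between $n+1$ and $(n+1)^{J-1}$. Finally, $\log(1+x)\le\sqrt x$ gives

$$\log\binom{a+b}{a}\le a\log(1+b/a)+b\log(1+a/b)\le2\sqrt{ab}.\qquad\square$$

In particular, every non-empty cell costs at least $\log2$, and $c^*\ge\log(N+1)$.

**Property 2.** *The function $\ell$ is nonnegative and superadditive on disjoint unions. If $|C|=n$, then*

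$$e(C)\log2\le\ell(C)\le\min\{e(C)\log N,\ n\log J\}.$$

*For $J=2$, moreover, $\psi(C)+\ell(C)\ge2e(C)\log2$.*

*Proof.* The multinomial coefficient counts the class sequences with given counts. It is thus at most $J^n$, and concatenation gives superadditivity. Let $n_1$ be the largest count and $e=e(C)$. The coefficient is at most $n!/n_1!\le N^e$, and it equals $\prod_{j\ge2}\binom{n_1+\dots+n_j}{n_j}\ge\prod_{j\ge2}2^{n_j}$. For $J=2$, we have $(n+1)\binom ne\ge(2e+1)\binom{2e}e\ge4^e$. □

**Property 3.** *For a numerical variable with $q=I-1\ge1$ interval bounds,*

$$q\log2\le q\log(1+N/q)\le\log\binom{N+q}{q}\le q\log(N+1).$$

*A categorical variable with $I\ge2$ contributes between $V\log2$ and $(V+1)\log V$ to $\Pi$.*

*Proof.* Use $\binom{N+q}{q}=\prod_{i\le q}(1+N/i)$ with $q<N$, and $2^{V-1}=B(V,2)\le B(V,I)\le V^V$. □

## 3 Worst case of the greedy heuristic

For fixed $J$, returning $M_\emptyset$ without looking at the data has ratio $O(N/\log N)$. We show here that GBUM does no better in the worst case.

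GBUM starts from the finest grid and performs the best merge of two adjacent intervals as long as the cost decreases. Its post-optimization continues merging down to $M_\emptyset$ and keeps the best grid met. It then improves one variable at a time, the other being frozen.

**Proposition 1.** *For two numerical variables and $J=2$, GBUM started from the finest grid has worst-case ratio $\Omega(N/\log N)$, with or without post-optimization.*

*Proof.* Let $N$ be a multiple of 4. Instance $i\in\{1,\dots,N\}$ has class $Y=i\bmod2$ and $X_2=i$. It has $X_1=Y$ if $i\le N/2$, and $X_1=1-Y$ otherwise. A $2\times2$ grid has pure cells, so $c^*\le8\log(N+1)$.

In the finest grid, merging the two values of $X_1$ saves $\log(N+1)$ and leaves all non-empty cells unchanged. A merge on $X_2$ saves $\log\frac{2N-1}{N-1}<\log3$ in $\Pi$. Its only possible effect on the non-empty cells is to unite two instances of different classes, which raises the cost. The first merge therefore sets $I_1=1$.

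In a grid with $I_1=1$ or $I_2=1$, the two class counts of each cell differ by at most one. Since $(n+1)\binom n{\lfloor n/2\rfloor}\ge2^n$, such a grid has $\Psi+L\ge N\log2$. If it is not $M_\emptyset$, its cost is at least

$$2\log N+\log(N+1)+N\log2>c(M_\emptyset).$$

Hence GBUM ends with cost at least $N\log2$. The post-optimization moves to $M_\emptyset$ and stays there. □

The proposition makes no claim about the randomized meta-heuristic of [Bou08].

## 4 Optimization by minimum cut for numerical variables

In this section both variables are numerical. The two cell terms act in opposite directions: $\Psi$ is large where both variables are finely cut, and $L$ is large where both are coarsely cut. If "fine" is represented by the source side of a cut for $X_1$ and by the sink side for $X_2$, both situations become arcs crossing the cut. We discretize the notion of scale in Section 4.1, define the surrogate in Section 4.2 and build the network in Section 4.3.

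### 4.1 Tree partitions

For each variable we build a binary tree of intervals, denoted $T_1$ or $T_2$. The root holds all the observed values. A node with several values is halved as evenly as possible, so each tree has at most $h$ levels.

**Definition 2.** *A split set is a set $S$ of internal nodes that contains the parent of each of its non-root elements. A node is reached if it is the root or its parent is in $S$. The parts of $S$ are the reached nodes outside $S$.*

The parts form a partition with $|S|$ bounds. The nodes outside $S$ are exactly the parts and their descendants. Two split sets define a grid $M(S_1,S_2)$.

**Lemma 1.** *Let $P$ be any partition into intervals, with $q$ bounds. Let $S(P)$ be the set of nodes that are not contained in an interval of $P$. Then $S(P)$ is a split set with at most $hq$ nodes. Each interval of $P$ meets at most four reached nodes on each level.*

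*Proof.* The set $S(P)$ contains no leaf and is closed under taking parents. Each of its nodes straddles a bound of $P$, and each bound is straddled by at most one node per level.

A node of $S(P)$ that meets an interval $A$ of $P$ is not contained in $A$, so it contains the first or the last value of $A$. There are at most two such nodes per level. Every reached non-root node that meets $A$ is a child of one of them. □

### 4.2 A surrogate criterion

For $u\in T_1$ and $v\in T_2$, let

$$\Delta(u,v)=\ell(u\times v)-\ell(u'\times v)-\ell(u''\times v)$$

if $u$ has children $u',u''$, and let $\Delta(u,v)=\ell(u\times v)$ if $u$ is a leaf. Property 2 gives $\Delta\ge0$.

**Definition 3.** *The surrogate cost of two split sets is*

$$F(S_1,S_2)=2\log N+(|S_1|+|S_2|)\log(N+1)+\sum_{u,v\text{ reached}}\psi(u\times v)+\sum_{u\notin S_1,\ v\notin S_2}\Delta(u,v).$$

The last sum telescopes over the subtree below each part of $S_1$:

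$$\sum_{u\notin S_1,\ v\notin S_2}\Delta(u,v)=\sum_{u\text{ part of }S_1}\ \sum_{v\notin S_2}\ell(u\times v).\tag{1}$$

**Lemma 2.** *For all split sets, $c(M(S_1,S_2))\le F(S_1,S_2)$.*

*Proof.* By Property 3, the first two terms of $F$ bound $\Pi$. Every cell occurs in the sum of the $\psi$ terms and on the right side of (1). All other terms are nonnegative. □

**Lemma 3.** *Let $M$ be any grid, with partitions $P_1,P_2$. Then*

$$F(S(P_1),S(P_2))\le h^2\,\Pi(M)+16h^2\,\Psi(M)+h\,L(M).$$

*Proof.* We have $\log(N+1)\le h\log2$. For a partition $P$ with $q$ bounds, Lemma 1 and Property 3 give

$$|S(P)|\log(N+1)\le h^2q\log2\le h^2\log\binom{N+q}{q}.$$

The first two terms of $F$ therefore sum to at most $h^2\Pi(M)$.

Next fix one level in each tree, and let $u,v$ range over the reached nodes of these levels. By Lemma 1, each cell $C$ of $M$ meets at most 16 of the sets $u\times v$. Subadditivity and monotonicity give

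$$\sum_{u,v}\psi(u\times v)\le\sum_C\sum_{u,v}\psi\big(C\cap(u\times v)\big)\le16\,\Psi(M).$$

There are at most $h^2$ pairs of levels.

Finally fix the level of $v$ on the right side of (1). The sets $u\times v$ that occur are disjoint, and each is contained in a cell of $M$. Since $\ell$ is nonnegative and superadditive, their $\ell$ terms sum to at most $L(M)$. There are at most $h$ levels. □

### 4.3 Minimization of the surrogate criterion

**Lemma 4.** *In $O(Nh^2)$ time one can build a directed network with $O(Nh^2)$ arcs whose finite source–sink cuts are in bijection with the pairs of split sets. The cut of $(S_1,S_2)$ has capacity $F(S_1,S_2)-2\log N$.*

*Proof.* The vertices are a source, a sink and the internal nodes of both trees. Given a cut, let $S_1$ be the internal nodes of $T_1$ on the *source* side, and $S_2$ the internal nodes of $T_2$ on the *sink* side.

Identify the leaves of $T_1$ with the sink and the leaves of $T_2$ with the source. Write $\bar u,\bar v$ for the parents of $u\in T_1$ and $v\in T_2$. By convention, the parent of the root of $T_1$ is the source, and the parent of the root of $T_2$ is the sink. The arcs are as follows.

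| Arc | Defined for | Capacity | Crosses the cut exactly when |
|---|---|---|---|
| $u\to\bar u$ | internal non-root $u$ | $\infty$ | $u\in S_1$ and $\bar u\notin S_1$ |
| $\bar v\to v$ | internal non-root $v$ | $\infty$ | $v\in S_2$ and $\bar v\notin S_2$ |
| $u\to$ sink | internal $u$ | $\log(N+1)$ | $u\in S_1$ |
| source $\to v$ | internal $v$ | $\log(N+1)$ | $v\in S_2$ |
| $\bar u\to\bar v$ | $u\times v\ne\emptyset$ | $\psi(u\times v)$ | $u$ and $v$ are reached |
| $v\to u$ | $u\times v\ne\emptyset$ | $\Delta(u,v)$ | $u\notin S_1$ and $v\notin S_2$ |

The first two rows make a cut finite exactly when $S_1$ and $S_2$ are split sets. The other rows reproduce the terms of $F$, because empty sets contribute nothing.

Each instance belongs to at most $h^2$ sets $u\times v$, which bounds the number of arcs. For each pair of levels, a radix sort on the two nodes and the class gives all the nonzero counts in $O(N)$ time. □

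### 4.4 Overall guarantee and complexity

**Algorithm 1** Minimum cut optimization of a data grid

**Require:** a dataset with two numerical variables
**Ensure:** a grid $\widehat M$ satisfying (2)

1. Sort the values and build $T_1$ and $T_2$.
2. Build the network of Lemma 4.
3. Compute a minimum cut and read off $S_1,S_2$.
4. Return $\widehat M=M(S_1,S_2)$.

Step 3 uses the theorem of van den Brand et al. [BCK+23]: an exact maximum flow in a directed graph with $m$ arcs and polynomially bounded integer capacities can be computed deterministically in $m^{1+o(1)}$ time.

**Theorem 1.** *For two numerical variables and any $2\le J\le N$, Algorithm 1 runs in deterministic time $N^{1+o(1)}$. Its output satisfies, for every data grid $M$,*

$$c(\widehat M)\le16h^2\big(\Pi(M)+\Psi(M)\big)+h\,L(M).\tag{2}$$

*In particular, its ratio is at most $16h^2=O(\log^2N)$.*

*Proof.* Let $m=O(Nh^2)$ be the number of arcs. Replace each finite capacity by an upper approximation that is a multiple of $1/(2m)$ and errs by at most $1/m$. Replace $\infty$ by an integer exceeding the sum of the finite capacities. After scaling, all capacities are integers bounded by a polynomial in $N$. A maximum flow, and hence a minimum cut, is found in $N^{1+o(1)}$ time.

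This cut minimizes $F$ up to an additive error of 1. Lemmas 2 and 3 give

$$c(\widehat M)\le1+h^2\Pi(M)+16h^2\Psi(M)+hL(M).$$

Since $\Pi(M)\ge2\log2>1$, inequality (2) holds. □

### 4.5 Reduction to $O(N\log N)$ time by sampling

To meet the resource bounds of [Bou08], we run Algorithm 1 on random samples. A grid found on a sample is extended to the whole dataset by placing each bound just above the largest sampled value of the interval below it.

**Algorithm 2** Sampled minimum cut optimization

**Require:** a dataset with two numerical variables
**Ensure:** a grid satisfying Theorem 2

1. Sort the values of both variables.
2. For each $p=2^{-i}$ with $1\le i\le h$:
   - keep each instance independently with probability $p$;
   - run Algorithm 1 on the sample, with the same $J$, and abandon the run after $N$ steps;
   - if the run finishes, extend its grid and evaluate it on the whole dataset.
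3. Return the best of these grids and $M_\emptyset$.

The analysis uses *rules*. A rule of size $s$ is a set of $s$ items, each being a bound on $X_1$, a bound on $X_2$ or a marked instance. There are at most $3N$ possible items. The bounds of a rule define a grid. An instance is an *exception* if no marked instance has the same cell and the same class.

**Lemma 5.** *Fix $p$. With probability at least $1-N^{-2}$, every rule of size $s$, with $E$ exceptions in the dataset and $E'$ in the sample, satisfies*

$$pE\le2E'+16(s+1)\log(3N).$$

*Proof.* A rule can fail only if $pE>16(s+1)\log(3N)$ and $E'<pE/2$. By the Chernoff bound, this has probability at most $\exp(-pE/8)\le(3N)^{-2s-2}$. Sum over the at most $(3N)^s$ rules of each size $s\ge0$. □

**Theorem 2.** *For two numerical variables and fixed $J$, Algorithm 2 takes $O(N\log N)$ time and $O(N)$ memory. For large $N$, with probability at least $1-1/N$, its output costs at most $N^{o(1)}c^*$.*

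*Proof.* After the initial sort, each of the $h$ rounds takes $O(N)$ time and memory, the evaluation being done by radix sort.

Let $\tau(n)=n^{o(1)}$ be a nondecreasing function, at least 1, such that Algorithm 1 takes at most $n\tau(n)$ steps on $n$ instances. Consider the round with $1/(4\tau(N))<p\le1/(2\tau(N))$. The sample size lies in $[pN/2,2pN]$ except with probability $\exp(-N^{1-o(1)})$, and then the run finishes. Assume this event and the event of Lemma 5.

Restricting a grid to the sample, and deleting its empty intervals, increases none of $\Pi,\Psi,L$. By Theorem 1, the grid $M'$ of this round therefore costs at most $16h^2c^*$ on the sample.

Form a rule from the bounds of $M'$ and from one sampled instance of a majority class in each cell that meets the sample. Its sampled exceptions are the minority instances of the sample. Properties 1–3 give $(s+E')\log2\le16h^2c^*$. Lemma 5 then gives $E=O(\tau(N)\log^3N)\,c^*$.

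On the whole dataset, $M'$ has at most $s$ bounds, at most $s+E$ non-empty cells and at most $E$ minority instances. Each of these costs $O(\log N)$ by Properties 1–3. Hence $c(M')=O(\tau(N)\log^4N)\,c^*$. □

## 5 Limits of approximation for numerical variables

We now show that, under the Unique Games Conjecture, reaching a constant ratio is NP-hard. Fix $k\ge2$. For a directed acyclic graph $G$ on $\{1,\dots,n\}$, let $d$ be the minimum size of a vertex set that meets every directed path with $k$ vertices. We build a dataset with two classes whose optimal cost determines $d$. Asymptotic notation refers to $n\to\infty$ with $k$ fixed.

### 5.1 Construction of the dataset

Assume $n\ge2^{k+1}$. Let $b$ be the least power of two with $b\ge n^{8k+5}$, and put

$$K=b^k=2^r,\qquad Q=bK,\qquad w=n^3Q.$$

The *pattern* consists of the $K$ points $(x,\operatorname{rev}(x))$ with $0\le x<K$, where $\operatorname{rev}$ reverses the $r$ binary digits. The class of a point is the parity of the number of ones in $x$.

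**Lemma 6.** *If $g+g'=r$, the uniform $2^g\times2^{g'}$ grid has exactly one pattern point per cell. In any product of two intervals, the two class counts of the pattern differ by at most $4r^2$.*

*Proof.* A product of two dyadic intervals prescribes $g$ leading digits and $g'$ trailing digits of $x$, for some $g,g'$. Its points thus form a subcube of $\{0,1\}^r$, possibly empty, which is a single point if $g+g'=r$. In a subcube, the counts of the two parities differ by at most one. Any interval is a disjoint union of at most $2r$ dyadic intervals. □

Add to $G$ a vertex $0$, with arcs to and from every other vertex. On each variable, every vertex $i\in\{0,\dots,n\}$ owns a *range* of $Q$ consecutive values, divided into $b$ consecutive *blocks* of $K$ values. Each variable also has one last value, written $*$. There are three kinds of instances.

- **Arcs.** For each arc $(i,j)$, place one instance of class 0 at every point of ($X_1$-range of $j$) × ($X_2$-range of $i$).
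- **Vertices.** For each $i\ge1$ and $1\le t\le b$, place the pattern in the product of the two $t$-th blocks of $i$, with each point repeated $n^3$ times. Each such vertex receives $w$ instances.
- **Guards.** If $x$ is the first value of the $t$-th block of an $X_1$-range, place $(n+1)w$ instances of class $t\bmod2$ at $(x,*)$. Do the same with the variables exchanged.

The number $N$ of instances is polynomial in $n$, and $r=O(\log n)$.

### 5.2 Cost of the optimal grid

**Lemma 7.** *Some grid has $\Pi+\Psi=O(n^2Q\log n)=o(w)$ and $L\le dw\log2$.*

*Proof.* Let $D$ be an optimal vertex set for $G$. For $i\notin D\cup\{0\}$, let $\rho(i)$ be the largest number of vertices on a path of $G-D$ starting at $i$. Then $1\le\rho(i)\le k-1$.

Cut both variables at all block boundaries and isolate $*$. For $i\notin D\cup\{0\}$, also cut each of its $X_1$-blocks into $b^{\rho(i)}$ equal intervals and each of its $X_2$-blocks into $b^{k-\rho(i)}$ equal intervals.

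An arc $(i,j)$ of $G-D$ has $\rho(j)<\rho(i)$, so it occupies $b^{k+2+\rho(j)-\rho(i)}\le Q$ cells. An arc with an end in $D\cup\{0\}$ occupies at most $b\cdot b^k=Q$ cells. The patterns of a vertex occupy at most $Q$ cells, and the guards occupy $2(n+1)b$ cells. There are thus $O(n^2Q)$ bounds and non-empty cells, each contributing $O(\log n)$ to $\Pi+\Psi$.

No cell mixes instances of different kinds. By Lemma 6, the only impure cells are those holding the patterns of vertices of $D$. They contain $dw$ instances in all, so $L\le dw\log2$. □

**Lemma 8.** *We have $c^*\ge(d-o(1))\,w\log2$.*

*Proof.* Consider an optimal grid. For large $n$, its cost is at most $(n+1)w\log2$ by Lemma 7. Let $\alpha_i$ and $\beta_i$ be the numbers of its intervals that meet the $X_1$-range and the $X_2$-range of $i$.

Two consecutive guards in one cell would cost at least $2(n+1)w\log2$ by Property 2. Hence $\alpha_i,\beta_i\ge b$ for all $i$. The grid has at most $(n+1)w\le2n^4Q$ non-empty cells, so

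$$\alpha_j\beta_i\le2n^4Q\quad\text{for every arc }(i,j).\tag{3}$$

Call a vertex $i\ge1$ *coarse* if $\alpha_i\beta_i\le bQ/n^4$. Suppose that a path of $G$ has $k$ vertices, none of them coarse. Close it into a cycle through $0$ and multiply (3) over the $k+1$ arcs. The left side is the product of $\alpha_i\beta_i$ over the vertices of the cycle, so

$$b^2\,(bQ/n^4)^k<(2n^4Q)^{k+1}.$$

Since $Q=b^{k+1}$, this says $b<2^{k+1}n^{8k+4}$, contrary to the choice of $b$. The coarse vertices therefore meet every such path, and there are at least $d$ of them.

Fix a coarse vertex $i$. Let $a_t$ and $a'_t$ count the intervals that meet its $t$-th blocks on $X_1$ and $X_2$. Then $\sum_ta_t\le\alpha_i+b-1\le2\alpha_i$, and likewise $\sum_ta'_t\le2\beta_i$.

The grid cuts the $t$-th pattern into $a_ta'_t$ rectangles. Ignoring repetitions, the absolute differences between the class counts of these rectangles sum to at most

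$$\min\{K,\ 4r^2a_ta'_t\}\le2r\sqrt{Ka_ta'_t},$$

by Lemma 6. By the Cauchy–Schwarz inequality, the sum over $t$ is at most $4r\sqrt{K\alpha_i\beta_i}\le4rQ/n^2$. With repetitions, the rectangles of $i$ thus contain at least $\frac w2(1-4r/n^2)$ minority instances.

The function $e$ is the minimum of the two class counts, so it is superadditive, and these contributions add up over the coarse vertices. Property 2 gives $c^*\ge dw(1-4r/n^2)\log2$. Finally, $4rd/n^2\le4r/n=o(1)$. □

We combine these lemmas with two published results.

- Approximating the size of a minimum vertex cover within any factor below $10\sqrt5-21\approx1.3607$ is NP-hard [DS05].
- Under the Unique Games Conjecture, for every $k\ge2$ and small $\eta>0$, it is NP-hard to distinguish $d\le(1/k+\eta)n$ from $d\ge(1-\eta)n$ [Sve12, Theorem 1.1].

**Theorem 3.** *For two numerical variables and $J=2$, reaching ratio $1.36$ is NP-hard. Under the Unique Games Conjecture, reaching any constant ratio is NP-hard.*

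*Proof.* Lemmas 7 and 8 give $c^*/(w\log2)=d+o(1)$. An algorithm with constant ratio therefore estimates $d\ge1$ within the same ratio, up to a factor $1+o(1)$. For the first statement, take $k=2$ and orient an undirected graph acyclically, so that $d$ is its vertex cover number. For the second, take $k$ large and $\eta$ small. □

A proof of the Unique Games Conjecture is announced in the preprint [Ope26]. Granting it, the second statement needs no hypothesis.

## 6 The case of categorical variables

In this section $X_1$ is categorical and $X_2$ has either type. We give a simple algorithm with ratio $O(\sqrt{JN})$, and then show that its exponent of $N$ cannot be improved unless P = NP.

### 6.1 An $O(N\log N)$ algorithm

Call a grid *simple* if each categorical variable has either one group or one group per value, and the numerical variable, if there is one, has a tree partition. Put

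$$\lambda=\sqrt{JN},\qquad F'(M)=\lambda(I_1+I_2)+L(M).$$

**Theorem 4.** *Suppose that at least one variable is categorical and $2\le J\le N$. A simple grid minimizing $F'$ has cost $O(\sqrt{JN})\,c^*$. A grid with this guarantee can be found deterministically in $O(N\log N)$ time and $O(N)$ memory.*

*Proof.* Property 1 and the Cauchy–Schwarz inequality give $\Psi\le2\sqrt{JNI_1I_2}\le\lambda(I_1+I_2)$ for every grid. For a simple grid, Property 3 gives $\Pi\le2(I_1+I_2)\log(N+1)\le2\lambda(I_1+I_2)$. Hence $c\le3F'$ on simple grids. It remains to exhibit a simple grid with $F'=O(\lambda c^*)$.

Let $M^*$ be optimal. Let $q$ be the number of bounds of its numerical variable, or $q=0$ if there is none. If $q>\sqrt N$, then $c^*\ge\frac12\sqrt N\log N$, because $q\log(1+N/q)$ increases with $q$. In this case $F'(M_\emptyset)\le2\lambda+N\log N=O(\lambda c^*)$.

If $q\le\sqrt N$, Property 3 gives $c^*\ge\frac q2\log N$. We refine $M^*$ as follows.

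- The numerical partition $P$, if any, is replaced by the parts of $S(P)$. By Lemma 1 there are at most $1+hq=O(c^*)$ of them.
- A categorical partition with at least two groups is replaced by one group per value. By Property 3 there are at most $c^*/\log2$ values.

The resulting grid is simple and has $I_1+I_2=O(c^*)$. Refinement does not increase $L$, so $F'=O(\lambda c^*)$.

For the running time, two categorical variables leave only four simple grids to evaluate. In the mixed case, take in turn the two allowed partitions $P_1$ of $X_1$, and prune $T_2$ by the recursion

$$f(v)=\min\Big\{\lambda+\sum_{A\in P_1}\ell(A\times v),\ \ f(v')+f(v'')\Big\}.$$

Here $v',v''$ are the children of $v$, and a leaf has only the first option. The best value of $F'$ for $P_1$ is $\lambda|P_1|+f(\text{root})$. The sums on one level are obtained in $O(N)$ time by radix sort, and $O(1)$ numbers are stored per node. Working with $O(\log N)$ bits minimizes $F'$ up to an additive error of 1, which does not affect the ratio. □

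### 6.2 Optimality of the exponent

We use Zuckerman's theorem [Zuc07] in its gap form. For every $0<\delta<1/2$, it is NP-hard to distinguish $n$-vertex graphs with chromatic number at most $n^\delta$ from those with chromatic number at least $n^{1-\delta}$.

**Theorem 5.** *Let $0<\varepsilon<1/2$ and $J=2$. Reaching ratio $N^{1/2-\varepsilon}$ is NP-hard, both for two categorical variables and for one categorical and one numerical variable. This holds even when $V_1,V_2\le\sqrt N$.*

*Proof.* Put $\delta=\varepsilon/2$ and $t=\lceil1/\delta\rceil$. Given a graph on a set $U$ of $n$ vertices, let $R=U^t$ and $m=|R|=n^t$, so that $n\le m^\delta$. The values of each variable are the tuples of $R$ and the pairs $(s,u)$ with $1\le s\le t$ and $u\in U$. If $X_2$ is numerical, order its values arbitrarily. The instances are the following.

1. For $x,y\in R$, there is one instance of class 0 at $(x,y)$.
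2. For $x\in R$ and each $(s,u)$, there are $m$ instances at $(x,(s,u))$ if $x_s$ is equal or adjacent to $u$. Their class is 1 if $x_s=u$, and 0 otherwise.
3. For $y\in R$ and each $(s,u)$, there are $m$ instances at $((s,u),y)$. Their class is 1 if $y_s=u$, and 0 otherwise.

Then $m^2(1+tn)\le N\le m^2(1+2tn)=O(m^{2+\delta})$. For large $n$, we have $V_1=V_2=m+tn\le\sqrt N$.

*Small chromatic number.* Take a proper coloring with at most $n^\delta$ colors. On $X_1$, group the tuples according to their tuples of colors, and keep each pair $(s,u)$ alone. On $X_2$, keep every value alone. All cells are pure, there are $O(m^{1+\delta})$ of them, and $\Pi=O(m\log m)$. Hence

$$c^*=O(m^{1+\delta}\log m).$$

*Large chromatic number.* Remove independent sets of more than $2n^\delta$ vertices for as long as possible. Fewer than $n^{1-\delta}/2$ sets are removed. The remaining vertex set $H$ therefore has chromatic number, and hence size, at least $n^{1-\delta}/2$. Its independent sets have at most $2n^\delta$ vertices.

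Consider any grid, and fix a majority class in each cell. If there are at least $m|H|^t/2$ minority instances, then $L=\Omega(m^{2-\delta})$. Assume that there are fewer.

Call a tuple *spoiled on $X_1$* if one of its instances of type 2 is a minority instance, and *spoiled on $X_2$* if one of its instances of type 3 is. A spoiled tuple accounts for at least $m$ minority instances. So on each variable fewer than $|H|^t/2\le m/2$ tuples are spoiled.

Let $x,x'$ be unspoiled tuples in the same group of $X_1$. Then $x_s$ and $x'_s$ are not adjacent for any $s$. Otherwise the class 1 instances at $(x,(s,x_s))$ and the class 0 instances at $(x',(s,x_s))$ would share a cell, and one of the two tuples would be spoiled. Each group thus contains at most $(2n^\delta)^t$ unspoiled tuples of $H^t$. The number of groups that meet $R$ is at least

$$\frac{|H|^t/2}{(2n^\delta)^t}=\Omega(m^{1-2\delta}).$$

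In the same way, the instances of type 3 force distinct unspoiled tuples into distinct parts of $X_2$. So at least $m/2$ parts of $X_2$ meet $R$. The instances of type 1 then occupy $\Omega(m^{2-2\delta})$ cells. In all cases,

$$c^*=\Omega(m^{2-2\delta}).$$

The two bounds on $c^*$ differ by a factor $\Omega(m^{1-3\delta}/\log m)$, whereas

$$N^{1/2-\varepsilon}=O\big(m^{(2+\delta)(1/2-2\delta)}\big)=O\big(m^{1-7\delta/2}\big).$$

An algorithm with ratio $N^{1/2-\varepsilon}$ would therefore distinguish the two kinds of graphs. □

Since $V_1,V_2\le\sqrt N$ in this construction, the lower bound also applies under the limit of $\sqrt N$ groups used in [Bou08].

## 7 Summary

The difficulty of optimizing a bivariate data grid depends sharply on the types of the variables. With two numerical variables, one minimum cut gives ratio $O(\log^2N)$ in almost linear time. For a fixed number of classes, sampling gives ratio $N^{o(1)}$ with high probability, within the time and memory bounds of the greedy heuristic. With a categorical variable and two classes, the best exponent for a polynomial-time ratio is exactly $1/2$ unless P = NP, and it is attained in $O(N\log N)$ time.

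The numerical bounds do not match. Under the Unique Games Conjecture we exclude constant ratios, and the best possible growth below $\log^2N$ remains open. We have not evaluated the algorithms experimentally.
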